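# The Gill–Murray–Wright Modified Cholesky Factorization Attains Its Worst-Case Order on Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Cholesky factorization of Gill, Murray, and Wright adds a diagonal matrix $E$ to a symmetric $n\times n$ matrix $A$ to make it positive definite. Its a priori bound on $\|E\|$ grows like $n^2$, and has been regarded as very pessimistic. We show that, in exact arithmetic and as $n\to\infty$, this order is typical for several families of random matrices. For independent entries from a fixed bounded symmetric distribution, $\|E\|/n^2$ converges in probability to an explicit positive constant. On almost every symmetric sign matrix, $\|E\|$ exceeds one sixteenth of the a priori bound. For sub-Gaussian Wigner matrices, with high probability every pivot sequence gives $\|E\|\ge n^2/(\log n)^{O(1)}$. For the test matrices of Schnabel and Eskow with eigenvalues in $[-1,1]$ or $[-10000,-1]$, $\|E\|$ has order $n^2$ with high probability, although their own factorization adds a bounded amount. We also determine the fraction of the iterations after which this growth begins.

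## 1. Introduction

A modified Cholesky factorization computes $A+E=LL^T$, where $A$ is symmetric and $E$ is a non-negative diagonal matrix chosen during the elimination. It is a standard way to obtain a descent direction from an indefinite Hessian. The original algorithm is due to Gill and Murray [1974]. We study its pivoted form, given by Gill, Murray, and Wright [1981] (hereafter GMW81). When the entries of $A$ are bounded by one, it guarantees $\|E\|=O(n^2)$.

Schnabel and Eskow [1990] (hereafter SE90) gave an algorithm with an $O(n)$ bound, which also added less in their experiments. They noted that the GMW81 bound is attained by particular matrices, but found both algorithms far below their bounds on random problems. They attributed this to slow element growth, and asked for a rigorous account of the difference between the two methods. Later work, including Cheng and Higham [1998], Schnabel and Eskow [1999], Fang and O'Leary [2008], and Ansari-Önnestam, Forsgren, and Gill [2026], supplies further algorithms, deterministic bounds, and experiments. We know of no probabilistic analysis of the GMW81 perturbation.

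This paper asks how rare the matrices are on which GMW81 adds order $n^2$. Gaussian elimination with partial pivoting suggests that they should be very rare. Its growth factor is exponential in the worst case but polynomial on Gaussian matrices (Trefethen and Schreiber [1990], Huang and Tikhomirov [2024]).

We find the opposite. For independent entries from a bounded symmetric distribution, the order $n^2$ is attained with probability tending to one, and we obtain the limit of the whole sequence of diagonal modifications. For sub-Gaussian entries, no pivoting strategy improves on $n^2$ by more than a power of $\log n$. The order $n^2$ is also attained on the SE90 test matrices with eigenvalues in $[-1,1]$, whose norm is at most one and whose off-diagonal entries are $O(1/n)$. In each case the elimination builds up a large negative term of low rank, and then keeps enlarging it.

Section 2 reviews the algorithms. Section 3 treats matrices with independent entries, and Section 4 treats the SE90 test matrices. Section 5 compares the algorithms and relates the theory to the published experiments. Section 6 gives our conclusions.

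We assume exact arithmetic throughout. The symbol $\|\cdot\|$ denotes the $l_2$ norm, so $\|E\|$ is the largest element of $E$. We write $\|M\|_{\max}$ for the largest magnitude of an entry of $M$, and $M_{IJ}$ for the submatrix with rows $I$ and columns $J$. "With high probability" means with probability tending to one as $n\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 2. The Factorizations Being Compared

Let $\gamma$ and $\xi$ be the largest magnitudes of the diagonal and off-diagonal entries of $A$. Let $S_k$ be the submatrix that remains after $k$ iterations, with $S_0=A$. At iteration $j$, GMW81 pivots a diagonal entry of largest magnitude to the top of $S_{j-1}$. We allow ties to be broken in any way. It then computes

$$
S_{j-1}=\begin{bmatrix}\alpha_j&a_j^T\\ a_j&\hat S\end{bmatrix},\qquad
d_j=\max\Big\{|\alpha_j|,\ \frac{\|a_j\|_\infty^2}{\beta^2},\ \varepsilon\Big\},\qquad
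S_j=\hat S-\frac{a_ja_j^T}{d_j}. \tag{2.1}
$$

The amount added to the diagonal is $\delta_j=d_j-\alpha_j$. Here $\beta^2=\max\{\gamma,\xi/\sqrt{n^2-1}\}$, where the term $\gamma$ is included so that safely positive definite matrices are left unchanged. The tolerance $\varepsilon$ only prevents a zero pivot, and we take $0<\varepsilon\le 1/n$.

By (2.1), diagonal entries never increase, and

$$
\|S_j\|_{\max}\le\|S_{j-1}\|_{\max}+\beta^2,\qquad d_j-\gamma\le\delta_j\le 2d_j. \tag{2.2}
$$

When $\beta^2=\gamma$, the bound of Gill and Murray is

$$
\|E\|\le (n^2+1)\gamma+2(n-1)\xi+\xi^2/\gamma+\varepsilon. \tag{2.3}
$$

We number the indices in pivot order. This is harmless, because the probabilistic facts that we use hold simultaneously for all orderings. Let $B=A+E$, let $B_k$ be its leading $k\times k$ block, and partition $A$ conformally. Then $A_{22}-S_k=A_{21}B_k^{-1}A_{12}$. Since $B$ is positive definite,

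$$
\sigma_{\min}(A_{21})^2\,\|B_k^{-1}\|\le\|A_{22}-S_k\|\le\min\{\|B\|,\ \|A\|^2\|B^{-1}\|\}, \tag{2.4}
$$

where $\sigma_{\min}(M)=\min_{\|y\|=1}\|My\|$.

The SE90 algorithm has two phases. The first is ordinary Cholesky elimination with the largest diagonal entry as pivot. It ends if the next iteration would produce a diagonal entry below $\tau\gamma$, for a fixed $\tau\in(0,1)$. The second phase chooses $\delta_j$ from $\|a_j\|_1$. If it begins at the first iteration, Theorem 5.3.2 of SE90 gives

$$
\|E\|\le G+\frac{2\tau}{1-\tau}(G+\gamma),\qquad G=\gamma+(n-1)\xi. \tag{2.5}
$$

SE90 also describe a *two-phase variant* of GMW81, whose second phase is (2.1) without the requirement $\beta^2\ge\gamma$. If this phase begins at the first iteration, then $\beta^2=\xi/\sqrt{n^2-1}$ and

$$
\|E\|\le 4n\xi+2\gamma+\varepsilon. \tag{2.6}
$$

Until Section 5, $E$ always refers to the iteration (2.1) with the GMW81 value of $\beta$.

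## 3. Matrices with Independent Entries

Section 3.1 shows that a dominant negative rank one term, once present, controls the rest of the factorization. Section 3.2 shows that the pivoting rule creates such a term, and derives the limit law. Section 3.3 treats unbounded entries and arbitrary pivot sequences by a different argument.

In Sections 3.1 and 3.2, $X$ is a fixed random variable with the same distribution as $-X$, scaled so that the essential supremum of $|X|$ is one. With $X_1,X_2,\dots$ independent copies of $X$, define

$$
w_l=\frac1{l(l+1)},\qquad V=\sum_{l\ge1}w_lX_l .
$$

A theorem of Lévy [1931] says that a convergent sum of independent variables has no atoms if the product of the masses of their largest atoms is zero. Thus $V$ has no atoms. Since $\sum w_l=1$ and $w_l\le\sum_{i>l}w_i$, every number in $[-1,1]$ has the form $\sum\pm w_l$, so the support of $V$ is $[-1,1]$.

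The equation $\Pr(|V|>q(x))=x$ therefore defines a continuous decreasing bijection $q$ of $[0,1]$. For $0\le x<1$, let

$$
g(x)=q(x)^2\int_0^x\frac{dy}{q(y)^2}=\mathbb E\Big[\frac{q(x)^2}{V^2};\ |V|>q(x)\Big].
$$

By dominated convergence, $g$ extends continuously to $[0,1]$ with $g(1)=0$.

### 3.1 A dominant rank one term persists

The first lemma is deterministic.

**Lemma 3.1.1.** Consider a sequence of symmetric matrices $R-\kappa_0vv^T$ of order $m\to\infty$, with
$$\|R\|_{\max}\le3,\qquad \|v\|_\infty\le1,\qquad \kappa_0\to\infty,\qquad \kappa_0=o(m).$$
Suppose that the empirical distribution of the $|v_i|$ converges weakly to that of $|V|$. Apply (2.1), with its pivoting rule and with $\beta\to1$. Then the amount added at iteration $t$ is $m^2(g(t/m)^2+o(1))$, uniformly in $t$. The matrix that remains after $\lfloor m/2\rfloor$ iterations has norm at least $cm^2$ for large $m$.

**Proof.** Suppose that the current matrix is $R-\kappa uu^T$, the pivot index is $j$, and the modified pivot is $d$. Let $r$ be column $j$ of $R$. Completing the square shows that the next matrix is $R'-\kappa'u'u'^T$, restricted to the remaining indices, where

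$$
\kappa'=\kappa+\frac{\kappa^2u_j^2}{d},\qquad
u'=u-\frac{u_j\,r}{d+\kappa u_j^2},\qquad
R'=R-\frac{rr^T}{d+\kappa u_j^2}. \tag{3.1.1}
$$

Let $R_t,\kappa_t,u^t$ be the result of $t$ such updates, starting from $u^0=v$. Fix $x_0\in(0,1)$. We show by induction that for large $m$ and $t\le x_0m$,

$$
\|R_t\|_{\max}\le4,\qquad |u_i^t-v_i|\le\kappa_0^{-1/2},\qquad \kappa_t\ge\kappa_0+t/2. \tag{3.1.2}
$$

Suppose that this holds up to $t$. For $s\le t$, entry $(i,l)$ of the matrix after $s$ iterations is $-\kappa_s(v_iv_l+o(1))$, uniformly. Hence each pivot maximizes $|v_i|$ over the remaining indices, up to $o(1)$.

Because $q$ is continuous, the $s$th largest of all the $|v_i|$ is $q(s/m)+o(1)$, uniformly in $s$. After $s$ iterations, at least two of the $s+2$ largest remain. Also, no remaining value exceeds that of any of the $s$ pivots by more than $o(1)$. So the two largest remaining values are both $q(s/m)+o(1)$.

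Write $q=q(s/m)\ge q(x_0)>0$. At iteration $s+1$, both $|\alpha|$ and $\|a\|_\infty$ equal $\kappa_s(q^2+o(1))$. Therefore

$$
d=\kappa_s^2(q^4+o(1)),\qquad \kappa_{s+1}-\kappa_s=q^{-2}+o(1)\ge\tfrac12. \tag{3.1.3}
$$

By (3.1.1), the total change in any entry of $u$ or $R$ through iteration $t+1$ is at most $C\sum_s(\kappa_0+s/2)^{-2}=O(1/\kappa_0)$. This proves (3.1.2).

Summing (3.1.3) gives
$$\kappa_t/m=\int_0^{t/m}q(y)^{-2}\,dy+o(1).$$
Since $\delta=d-\alpha=d(1+o(1))$, the first assertion follows for $t\le x_0m$.

After $\lfloor x_0m\rfloor$ iterations, all entries have magnitude at most $m(g(x_0)+o(1))$. By (2.2), every later modification is at most
$$2m^2\big(g(x_0)+1-x_0+o(1)\big)^2.$$
Letting $x_0\to1$ proves the first assertion for all $t$.

Finally take $x_0=3/4$ and $t=\lfloor m/2\rfloor$. The next $m/4-O(1)$ pivots all have $|v_i|\ge q(3/4)-o(1)$. Thus $\kappa_t\|u^t\|^2\ge cm^2$, while $\|R_t\|\le4m$. □

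### 3.2 The first iterations and the limit law

In this subsection the entries $A_{ij}$, $i\le j$, are independent copies of $X$. The pivoting rule has so many rows to choose from that its first choices are essentially deterministic. Let $\Delta_k=\operatorname{diag}(1/w_1,\dots,1/w_k)$, and let $e$ be the vector of ones.

**Lemma 3.2.1.** For each fixed $k$ there is a diagonal sign matrix $\Sigma$, depending on $A$, such that $\Sigma B_k\Sigma\to\Delta_k-ee^T$ in probability.

**Proof.** We use the extension property familiar from random graphs. Fix $k$ and $\eta>0$. With high probability, for all distinct $j_1,\dots,j_k$ and every pattern of $k+1$ signs, some other index $i$ has $(A_{ij_1},\dots,A_{ij_k},A_{ii})$ within $\eta$ of that pattern. Indeed, the failure probability is at most $n^k2^{k+1}e^{-c(n-k)}$.

We have $\gamma\to1$ and $\beta\to1$, so $B_1=d_1\to1$. This is the case $k=1$.

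Suppose that the lemma holds for $k$. Changing the sign of a row and the corresponding column affects neither the $\delta_j$ nor the extension property, so we may take $\Sigma=I$. With $w=(w_1,\dots,w_k)^T$, we have

$$
M:=(\Delta_k-ee^T)^{-1}=\Delta_k^{-1}+(k+1)ww^T. \tag{3.2.1}
$$

The entries of $M$ are positive and sum to $k$. If $y_i=(A_{i1},\dots,A_{ik})^T$, then uniformly in $i$ and $l$,

$$
(S_k)_{il}=A_{il}-y_i^TMy_l+o(1). \tag{3.2.2}
$$

Thus $\|S_k\|_{\max}\le k+1+o(1)$. No diagonal entry exceeds one, and by the extension property some diagonal entry is $-(k+1)+o(1)$. So the next pivot $j$ has $\alpha_j=-(k+1)+o(1)$.

By (3.2.2) and the positivity of $M$, this forces $A_{jj}=-1+o(1)$ and $y_j=\pm e+o(1)$. After a sign change, $y_j=-e+o(1)$.

The extension property for $k+1$ indices now supplies $l$ with $y_l=-e+o(1)$ and $A_{lj}=-1+o(1)$. Hence $\|a_j\|_\infty=k+1+o(1)$ and $d_j=(k+1)^2+o(1)$. It follows that
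$$B_{jj}=A_{jj}+d_j-\alpha_j=(k+1)(k+2)-1+o(1),$$
which completes the induction. □

The second term in (3.2.1) supplies the rank one term required by Lemma 3.1.1.

**Theorem 3.2.2.** Let the entries of $A$ on and above the diagonal be independent copies of a symmetric random variable $X$ with essential supremum one. Then the GMW81 factorization satisfies

$$
\max_{1\le j\le n}\Big|\frac{\delta_j}{n^2}-g(j/n)^2\Big|\to0,\qquad
\frac{\|E\|}{n^2}\to c_X:=\max_{0\le x\le1}g(x)^2>0
$$

in probability. With high probability, the condition number of $A+E$ is at least $cn^3$.

**Proof.** Fix $k$. By Lemma 3.2.1 and (3.2.1), with high probability
$$S_k=R-(k+1)vv^T,\qquad v_i=\sum_{l\le k}w_l\Sigma_{ll}A_{il},\qquad \|R\|_{\max}\le3 .$$

For any fixed choice of the $k$ pivots and signs, the $v_i$ are independent copies of $V_k=\sum_{l\le k}w_lX_l$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is within $\eta$ of that of $V_k$, except with probability $Ce^{-2\eta^2(n-k)}$. There are at most $(2n)^k$ choices, so with high probability this holds for the choice that the algorithm makes.

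Since $|V-V_k|\le1/(k+1)$, we may let $k\to\infty$ so slowly that $k\le\log n$ and the hypotheses of Lemma 3.1.1 hold on events of probability tending to one. The first $k$ modifications are $O(k^2)$ by (2.2). The two limits follow.

The last part of Lemma 3.1.1 gives an iteration $k'$ with $\|A_{22}-S_{k'}\|\ge cn^2$. With high probability $\|A\|^2\le Cn$ (Füredi and Komlós [1981]). So (2.4) gives $\|B\|\ge cn^2$ and $\|B^{-1}\|\ge cn$. □

**Corollary 3.2.3.** For all but a fraction $o(1)$ of the symmetric $n\times n$ matrices with entries $\pm1$, $\|E\|$ exceeds one sixteenth of the bound (2.3).

**Proof.** The bound is $n^2+2n+\varepsilon$. For random signs, $|V|$ is distributed as $\frac12+W$, where $W=\sum_{l\ge2}w_lX_l$ is symmetric and $\mathbb EW^2=\pi^2/3-13/4<0.04$. Thus $q(\frac12)=\frac12$, and by Jensen's inequality
$$g(\tfrac12)=\tfrac18\,\mathbb E\big(\tfrac12+|W|\big)^{-2}\ge\frac1{8(0.7)^2}>\frac14 .$$
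Hence $c_X>1/16$. □

### 3.3 Arbitrary pivot sequences

Lemma 3.2.1 might suggest that the pivoting rule is at fault. We now show that no other rule does much better.

In this subsection the entries on and above the diagonal are independent. Those above it have a fixed sub-Gaussian distribution with mean zero and variance one. Those on it have a fixed sub-Gaussian distribution with mean zero and positive variance. We call $A$ a *sub-Gaussian Wigner matrix*. The Gaussian orthogonal ensemble is an example. Put $P=\lceil\log^2n\rceil$.

**Lemma 3.3.1.** With high probability, $1/P\le\beta^2\le P$ and the following hold.

(a) For all index sets $I,J$, we have $\|A_{IJ}\|\le P\max\{|I|,|J|\}^{1/2}$.

(b) If $|J|=P$, fewer than $P$ indices $i\notin J$ have $\|A_{iJ}\|<1$.

(c) If $|J|=\lfloor n/P\rfloor$, then $\sigma_{\min}(A_{J^cJ})\ge\sqrt n/2$.

**Proof.** We use Corollary 4.4.8 and Theorem 4.6.1 of Vershynin [2018]. By the first, a fixed principal submatrix of order $r$ has norm at most $C(\sqrt r+t)$, except with probability $4e^{-t^2}$. Taking $t^2=3r\log n$ and a union bound over $I\cup J$ proves (a).

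By the second, a fixed $m\times k$ off-diagonal block has $\sigma_{\min}\ge\sqrt m-C(\sqrt k+t)$, except with probability $2e^{-t^2}$. Taking $t=c\sqrt n$ proves (c), since there are $e^{o(n)}$ choices of $J$.

For fixed $i\notin J$, we have $\Pr(\|A_{iJ}\|<1)\le e\,(\mathbb Ee^{-A_{12}^2})^P\le e^{-cP}$. So (b) fails with probability at most $n^{2P}e^{-cP^2}$. Finally, $\gamma\ge c$ with high probability, and (a) gives $\gamma,\xi\le P$. □

**Theorem 3.3.2.** Let $A$ be a sub-Gaussian Wigner matrix. There is an absolute constant $C$ such that, with high probability, the iteration (2.1) has the following properties for all $n!$ pivot sequences.

(i) $\|E\|\ge n^2/\log^Cn$, and the condition number of $A+E$ is at least $n^3/\log^Cn$.

(ii) There is a set $Z$ of at most $\log^Cn$ indices such that the rows of $(A+E)^{-1}$ outside $Z$ have Frobenius norm at most $2\|(A+E)^{-1}\|/\log^2n$.

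**Proof.** Assume the conclusions of Lemma 3.3.1, let $n$ be large, and fix any pivot sequence. We make no attempt to economize on powers of $P$.

*Few modifications are small.* For $s\ge1$, let $Z_s=\{i:\delta_i\le s\}$. Let $J$ contain the first $P$ pivots, and put $I=Z_s\setminus J$. By (2.1) and (2.2), $B_{jj}\le9P^5$ for $j\in J$, and $\delta_i\le n^3$ for all $i$.

For $j\in J$, positive definiteness and (a) give
$$\|A_{Ij}\|^2\le B_{jj}\|B_{II}\|\le 9P^5\big(s+P|I|^{1/2}\big).$$
Summing over $J$ and using (b), we get $|I|-P\le9P^6(s+P|I|^{1/2})$. Therefore

$$
|Z_s|\le P^{15}s. \tag{3.3.1}
$$

*The elimination vectors are concentrated.* Let $x=x^{(j)}$ be the vector with $x_j=1$, with $x_i=0$ for $i>j$, and with $(Bx)_i=0$ for $i<j$. Then $(Ax)_i=-\delta_ix_i$ for $i<j$, and the other entries of $Ax$ are $\alpha_j$ and $a_j$. Omitting trailing zeros,

$$
B_k^{-1}=\sum_{j\le k}x^{(j)}x^{(j)T}/d_j. \tag{3.3.2}
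$$

We use a device from compressed sensing (Candès, Romberg, and Tao [2006]). Sort the entries of $x$ by decreasing magnitude and split them into blocks of size $r$. The $l_2$ norm of each block after the first is at most $r^{-1/2}$ times the $l_1$ norm of its predecessor. So (a) gives
$$\|(Ax)_I\|\le P\big(\sqrt r\,\|x\|+\|x\|_1\big)\qquad\text{whenever } |I|\le r .$$

For a positive integer $s$, apply this to $I_s=\{i<j: s<\delta_i\le2s\}$ with $r=2P^{15}s$. We obtain

$$
\|x_{I_s}\|\le\frac Ps\Big(\sqrt{2P^{15}s}\,\|x\|+\|x\|_1\Big). \tag{3.3.3}
$$

By the Cauchy–Schwarz inequality,
$$\|x_{I_s}\|_1\le2P^{16}\|x\|+(2P^{17}/s)^{1/2}\|x\|_1 .$$

Sum this over $s=s_0,2s_0,4s_0,\dots$, where $s_0=128P^{17}$. At most $P$ of the sets are nonempty, and the coefficients of $\|x\|_1$ sum to less than $\frac12$. All other nonzero entries lie in $Z_{s_0}\cup\{j\}$, and by (3.3.1) they contribute at most $12P^{16}\|x\|$. Hence $\|x\|_1\le P^{18}\|x\|$.

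It follows that $|\alpha_j|$ and $\|a_j\|_\infty$ are at most $P^{19}\|x\|$. Since $\|x\|\ge1$,

$$
d_j\le P^{39}\|x\|^2. \tag{3.3.4}
$$

Now (3.3.3) gives $\|x_{I_s}\|^2\le4P^{38}\|x\|^2/s$. Also, if $\delta_j>s$, then $x_j^2=1\le2P^{39}\|x\|^2/s$ by (2.2) and (3.3.4). Summing over $s,2s,4s,\dots$ yields

$$
\sum_{i\notin Z_s}x_i^2\le\frac{P^{40}}s\|x\|^2. \tag{3.3.5}
$$

*The inverse has a large eigenvalue.* Let $T_k=\operatorname{trace}B_k^{-1}$. By (3.3.2), (3.3.4), and (3.3.5),

$$
T_k\ge\frac{k}{P^{39}},\qquad \sum_{i\le k,\ i\notin Z_s}(B_k^{-1})_{ii}\le\frac{P^{40}}sT_k. \tag{3.3.6}
$$

With $s=2P^{40}$ this gives $T_k\le2|Z_s|\,\|B_k^{-1}\|\le4P^{55}\|B_k^{-1}\|$. Thus $\|B_k^{-1}\|\ge k/(4P^{94})$ for every $k$.

Take $k=\lfloor n/P\rfloor$. Then (c) and (2.4) give $\|B\|\ge n^2/P^{96}$. Since $\|A\|\le P\sqrt n$ and $\|B^{-1}\|\ge n/(4P^{94})$, this proves (i).

For (ii), take $Z=Z_s$ with $s=P^{97}$. Then $|Z|\le P^{112}$, and
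$$\sum_{i\notin Z}(B^{-2})_{ii}\le\|B^{-1}\|\,P^{-57}T_n\le4P^{-2}\|B^{-1}\|^2 .\qquad\square$$

Part (ii) has a consequence for optimization. Suppose that the gradient $h$ is a standard Gaussian vector, independent of $A$ and the pivot sequence, and let $y=-(A+E)^{-1}h$ be the modified Newton direction. Given $B$, the norm $\|y\|$ is at least $\|B^{-1}\|$ times the magnitude of a standard Gaussian, while $\mathbb E\|y_{Z^c}\|^2\le4\|B^{-1}\|^2/P^2$. Hence $\|y_{Z^c}\|/\|y\|\to0$ in probability. The direction is concentrated on polylogarithmically many variables, and these do not depend on the gradient.

## 4. The Test Matrices of Schnabel and Eskow

Fix an integer $p\ge1$ and an interval $[a,b]$ with $a<b$, $a<0$, and $b\ne0$. Let $A=QDQ^T$. Here $D$ is diagonal with entries $D_i$ uniform on $[a,b]$, and $Q$ is a product of $p$ Householder matrices whose defining vectors have entries uniform on $[-1,1]$. All these variables are independent. SE90 use $p=3$.

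These matrices are nearly diagonal, and at first GMW81 does little more than replace $D_i$ by $|D_i|$. We show that this ceases to be enough at a point determined by a $2\times2$ matrix.

Let $\theta$ be uniform on $[a,b]$, with mean $\mu$. Define $s(x)$ by $\Pr(|\theta|>s(x))=x$ for $0<x<1$, and by continuity at $x=0$. Put

$$
H(x)=\begin{bmatrix}0&-\frac12\\-\frac12&-\mu\end{bmatrix}
+\mathbb E\left[\frac1{|\theta|}\begin{bmatrix}1&\theta\\ \theta&\theta^2\end{bmatrix};\ |\theta|>s(x)\right],
\qquad x_*=\sup\{x<1:\det H(x)<0\}.
$$

The matrix $H(0)$ has one eigenvalue of each sign, and $H$ is continuous and non-decreasing in the semidefinite order. So $H(x)$ is nonsingular for $x<x_*$. If $x_*<1$, its negative eigenvalue tends to zero as $x\uparrow x_*$.

**Lemma 4.1.** We can write $A=D+UK_0U^T/n$, where the rows $u_i\in R^{2p}$ of $U$ are independent, identically distributed, and bounded, and $K_0\to H(0)^{-1}\otimes I_p$ in probability. For each $\eta>0$ there is $c>0$ such that, with high probability,

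$$
\sum_{i\in I}u_iu_i^T\succeq cn\,I_{2p}\qquad\text{for every } I \text{ with } |I|\ge\eta n. \tag{4.1}
$$

**Proof.** Let the columns of $W$ be the Householder vectors multiplied by $\sqrt3$. Its rows $\omega_i$ then have identity covariance. Expanding the product gives $Q=I-WTW^T/n$, as in Schreiber and Van Loan [1989]. Since $W^TW/n\to I_p$, we have $T\to2I_p$. Take $U=[W,\ DW]$ and

$$
K_0=\begin{bmatrix}T(W^TDW/n)T^T&-T\\-T^T&0\end{bmatrix}
\to\begin{bmatrix}4\mu&-2\\-2&0\end{bmatrix}\otimes I_p=H(0)^{-1}\otimes I_p .
$$

For a unit vector $y=(y_1,y_2)$, the variable $u_i^Ty=\omega_i^T(y_1+D_iy_2)$ is nonzero almost surely. By compactness there is $h>0$ with $\Pr(|u_i^Ty|\le h)\le\eta/4$ for all unit $y$. By the uniform law of large numbers for half-spaces, with high probability no such slab contains more than $\eta n/2$ of the $u_i$. This gives (4.1) with $c=\eta h^2/2$. □

**Theorem 4.2.** Apply GMW81 to the matrices defined above.

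(i) For each fixed $x<x_*$, with high probability $\delta_j\le2|a|+o(1)$ for all $j\le xn$.

(ii) Suppose $x_*<1$, and let $0<\eta<(1-x_*)/3$. There is $c>0$ such that, with high probability,
$$\delta_j\ge cn^2\qquad\text{whenever }(x_*+2\eta)n\le j\le(1-\eta)n .$$
With high probability, $\|E\|=\Theta(n^2)$ and the condition number of $A+E$ is at least $cn^4$.

**Proof.** We have $\beta^2\to\max\{|a|,|b|\}$. The matrix $S_k$ is the restriction of $D+UK_kU^T/n$ to the remaining indices, where

$$
z_j=\frac{K_{j-1}u_j}n,\qquad \alpha_j=D_j+u_j^Tz_j,\qquad (a_j)_i=u_i^Tz_j,\qquad K_j=K_{j-1}-\frac{n\,z_jz_j^T}{d_j}. \tag{4.2}
$$

If $K_{j-1}$ is nonsingular and $D_j+\delta_j\ne0$, the Sherman–Morrison formula gives

$$
K_j^{-1}=K_{j-1}^{-1}+\frac{u_ju_j^T}{n(D_j+\delta_j)}. \tag{4.3}
$$

*The iterations before $x_*n$.* Let $\Lambda=2\max_{0\le y\le x}\|H(y)^{-1}\|$. Let $k\le xn$, and suppose that $K_l$ is nonsingular with $\|K_l\|\le\Lambda$ for all $l<k$. Then each of these $S_l$ has diagonal entries $D_i+O(1/n)$ and off-diagonal entries $O(1/n)$.

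Each of the first $k$ pivots therefore maximizes $|D_i|$ over the remaining indices, up to $O(1/n)$. So the pivot set contains $\{i:|D_i|>s(k/n)+o(1)\}$ and is contained in $\{i:|D_i|>s(k/n)-o(1)\}$. Since $s(x)>0$, these pivots have $d_j=|\alpha_j|$ and $D_j+\delta_j=|D_j|+O(1/n)$.

Sum (4.3) and apply the law of large numbers, uniformly in the threshold. This gives

$$
K_k^{-1}=H(k/n)\otimes I_p+o(1), \tag{4.4}
$$

with an error that is uniform in $k$. Hence $\|K_k\|\le\Lambda$. By induction, (4.4) holds for all $k\le xn$, and (i) follows.

*Growth continues once it starts.* The constants below depend only on $a,b,p,\eta$. Define the non-decreasing sequence
$$t_k=\frac1n\operatorname{trace}(K_0-K_k)=\sum_{j\le k}\frac{\|z_j\|^2}{d_j}.$$
Since $K_0-K_k\succeq0$, we have $\|S_k\|_{\max}\le C(1+t_k)$. For $k\le(1-\eta)n$, (4.1) gives

$$
\operatorname{trace}(A_{22}-S_k)\ge cn\,t_k. \tag{4.5}
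$$

The pivot has the largest magnitude on the diagonal. So for $j\le(1-\eta)n$, (4.5), (4.2), and (4.1) give
$$ct_{j-1}-C\le|\alpha_j|\le C(1+\|z_j\|),\qquad c\|z_j\|\le\|a_j\|_\infty\le C\|z_j\| .$$

Consequently there is a constant $t_*$ such that $t_{j-1}\ge t_*$ implies $\|z_j\|\ge\max\{1,ct_{j-1}\}$. In that case (2.1) gives $c\|z_j\|^2\le d_j\le C\|z_j\|^2$. Thus

$$
t_{j-1}\ge t_*\quad\Longrightarrow\quad t_j\ge t_{j-1}+c\quad\text{and}\quad d_j\ge c\,t_{j-1}^2. \tag{4.6}
$$

*Growth starts.* Let $k_1=\lceil(x_*+\eta)n\rceil$, and suppose that $t_{k_1}<t_*$. Then the entries of $S_0,\dots,S_{k_1}$ are bounded by a constant, and so are $\delta_1,\dots,\delta_{k_1}$.

Take any $x<x_*$, and let $k=\lfloor xn\rfloor$ and $I=\{k+1,\dots,k_1\}$. The matrix $(S_k)_{II}+E_{II}$ is a Schur complement in $B_{k_1}$, so it is positive definite. Hence, with $U_I$ the rows of $U$ in $I$,
$$\lambda_{\min}(U_IK_kU_I^T/n)\ge-C .$$
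By (4.1), $\lambda_{\min}(K_k)\ge-C'$, where $C'$ does not depend on $x$.

On the other hand, (4.4) shows that $\lambda_{\min}(K_k)\to1/\lambda_{\min}(H(x))$. This is less than $-2C'$ if we fix $x$ close enough to $x_*$. So $t_{k_1}\ge t_*$ with high probability.

Now (4.6) gives $t_{j-1}\ge cn$ and $d_j\ge cn^2$ throughout the range in (ii). The lower bound on $\delta_j$ follows from (2.2), and the upper bound on $\|E\|$ from (2.3).

Finally, at $k=\lfloor(1-\eta)n\rfloor$ the matrix $A_{22}-S_k$ has rank at most $2p$, and its trace is at least $cn^2$ by (4.5). Since $\|A\|\le C$, (2.4) shows that both $\|B\|$ and $\|B^{-1}\|$ are at least $cn^2$. □

## 5. Comparison of the Factorizations

We can now compare the three algorithms of Section 2 on the same matrices. Let $\lambda_1(A)$ be the smallest eigenvalue of $A$, so that every admissible $E$ has $\|E\|\ge-\lambda_1(A)$.

**Corollary 5.1.** With high probability, $-\lambda_1(A)$ and the values of $\|E\|$ have the following orders.

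| Matrices | $-\lambda_1(A)$ | GMW81 | SE90 | Two-phase GMW81 |
|---|---|---|---|---|
| Those of Theorem 3.2.2 | $\sqrt n$ | $n^2$ | $n$ | $n$ |
| Those of Theorem 4.2, with $x_*<1$ | $1$ | $n^2$ | $1$ | $1$ |

**Proof.** The order $\sqrt n$ is due to Füredi and Komlós [1981], and in the second family $\lambda_1(A)\to a$. The GMW81 column was proved above.

In both families some diagonal entry other than the first pivot is below $-c$. The first pivot is either positive, or (when $b<0$) bounded away from zero with off-diagonal entries $O(1/n)$. So the second phase begins at the first iteration, and (2.5) and (2.6) apply. They give the upper bounds, since $\xi\le1$ in the first family and $\xi=O(1/n)$ in the second.

In the first family, every off-diagonal column has $l_1$ norm at least $cn$ with high probability. Both two-phase algorithms then have $\delta_1\ge cn$. In the second family the lower bounds follow from $\|E\|\ge-\lambda_1(A)$. □

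SE90 suggested two causes for their improvement: the use of the $l_1$ norm of the pivot column, and the separation into two phases. Corollary 5.1 distinguishes between them. On these families, the two-phase structure alone recovers the whole improvement in order, because it removes the requirement $\beta^2\ge\gamma$. The remaining changes affect $\|E\|$ by at most a constant factor.

We next evaluate $x_*$ for the three eigenvalue ranges tested by SE90.

For $[-1,1]$, put $s=1-x$. Then
$$\det H=\tfrac12(1-s^2)\ln(1/s)-\tfrac14,$$
which gives $x_*\approx0.49$.

For $[-10000,-1]$, rescale the interval to approximately $[-1,0]$. Then
$$\det H\approx(1-\tfrac12s^2)\ln(1/s)-(\tfrac32-s)^2,$$
which gives $x_*\approx0.84$.

For $[-1,10000]$, at the point where $s(x)=1$ we have $H_{22}=0$ and $H_{12}\ne0$. Hence $x_*>0.9998$.

The following table sets these values beside the results that SE90 report for GMW81 with $n=25$, $50$, and $75$.

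| Eigenvalue range | $x_*$ | $(1-x_*)n$ at $n=75$ | Reported $\lVert E\rVert/\lvert\lambda_1\rvert$ |
|---|---|---|---|
| $[-1,1]$ | $0.49$ | 38 | 4.9 to 77.8 |
| $[-10000,-1]$ | $0.84$ | 12 | 1.6 to 5.1 |
| $[-1,10000]$ | $>0.9998$ | 0 | 2.1 to 5.6 |

The one family on which GMW81 performed badly is the one in which many iterations remain after the growth begins. This comparison is only suggestive. Our theorems are asymptotic, and in the third family SE90 forced one eigenvalue to be negative. However, Theorem 4.2 does show that the good behavior reported for $[-10000,-1]$ cannot persist as $n$ increases. We have not run new experiments.

## 6. Summary and Conclusions

The $n^2$ in the bound of Gill and Murray describes the typical behavior of GMW81 on the families studied here. For bounded symmetric entries we found the limit of every $\delta_j/n^2$. For sub-Gaussian Wigner matrices, the exponent is two under every pivot sequence. For the SE90 test matrices with $x_*<1$, the modifications are bounded for a fraction $x_*$ of the iterations and then reach order $n^2$. On those matrices the advantage of the SE90 algorithm is a factor of order $n^2$, larger than the factor $n$ that separates the general a priori bounds.

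We have not removed the logarithmic factors from Theorem 3.3.2, and their exponents are too large for that theorem to be quantitative at practical dimensions. Nor have we found the limiting constant in Theorem 4.2. Our results concern matrices with a positive fraction of negative eigenvalues, and say nothing about nearly positive definite Hessians, on which GMW81 can outperform SE90. For large and strongly indefinite problems, they support the use of a two-phase factorization.
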